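# How many observations does the Corrected Projections Algorithm need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Corrected Projections Algorithm (CPA) fits one presence parameter to each of $M$ dictionary atoms using $T$ observations of dimension $N$. The fit can be unique only if $TN\ge M$. We study when this count is also sufficient, for a fixed dictionary and noisy observations. For tight frames of fixed redundancy $M/N>1$ and coherence $\mu$, the number of observations needed is exactly $\lfloor M/N\rfloor+1$, provided that the smallest eigenvalue of the matrix of squared inner products is large compared with $\mu^2$. The scale $\mu^2$ is optimal. Without the eigenvalue condition, $O(\mu M/\sqrt N)$ observations suffice when $M\ge2N$, if any number does. Explicit tight frames attain this order, even with redundancy arbitrarily close to two.

## 1 Introduction

Most methods for finding the atoms that make up a signal estimate one amplitude per atom and per observation. New observations then bring new unknowns, and an overcomplete problem stays underdetermined. CPA [OL11, Ota17] has $M$ unknowns however many observations arrive, so its least-squares problem can eventually have a unique solution. Otazu's exact identification theorem [Ota17, Theorem 1] assumes that this has happened, that is, that the normal matrix is invertible. Otazu notes that the assumption fails when $TN<M$, and does not ask how large $T$ must be for it to hold.

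The question is delicate because the dictionary enters each equation twice, once to analyze the observation and once to reconstruct it. Several known results bear on it. The Kruskal-rank criterion for Khatri–Rao products [SBG00] requires $T\ge M-N+1$. The Barvinok–Pataki bound [Bar95, Pat98] implies that $\sqrt{2M}$ observations suffice whenever any number does. The same square root governs the learning of a general linear family of matrices from matrix-vector products [AAC+25], and sharper results are known for families defined by a sparsity pattern [MR26]. Matrix probing [CD12] reaches the count of equations for well-conditioned families, up to condition numbers and logarithmic factors. Bernstein's theorem on Hadamard products of linear spaces [Ber22, ADT25] gives an exact criterion for $T=2$.

Here we give a deterministic condition under which counting equations yields the right answer, with no logarithmic factor and with leading constant one. We also find how far the count can be from the truth when only the coherence is known.

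In section 2 we state the problem and derive a geometric consequence of rank deficiency. In section 3 we use it to prove a bound that does not depend on the dimension and that also covers noiseless sparse signals. In section 4 we prove the main result, the sharp count. In section 5 we determine the order of the worst case for a given coherence. The dictionaries that attain it are constructed in the appendix.

## 2 The rank problem for CPA

### 2.1 Problem statement

Let $B$ be a real $N$ by $M$ matrix whose columns, the atoms $b_1,\dots,b_M$, have unit length. CPA approximates each observation $y(t)$ by

$$\widehat y(t)=\sum_{i=1}^M\theta_i\,\langle b_i,y(t)\rangle\,b_i=(\mathcal A\theta)\,y(t),\qquad \mathcal A\theta=\sum_{i=1}^M\theta_i\,b_ib_i^\top,$$

and chooses the presence parameters $\theta$ by least squares. Let $Y$ be the $N$ by $T$ matrix of observations. The design matrix $\Phi$ of CPA represents the linear map $\theta\mapsto(\mathcal A\theta)Y$, and the normal matrix is $\Phi^\top\Phi$.

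We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\circ$ for the entrywise product and $\preceq$ for the semidefinite order. All projections are orthogonal. The adjoint of $\mathcal A$ is given by $(\mathcal A^*\Omega)_i=b_i^\top\Omega b_i$. We put

$$G=B^\top B,\qquad H=\mathcal A^*\mathcal A=G\circ G,\qquad E=H-I,\qquad \mathcal V=\operatorname{range}\mathcal A .$$

Three numbers describe the dictionary:

- The frame bound $\rho$ is the largest eigenvalue of $G$. It satisfies $\rho\ge\max(1,M/N)$. The dictionary is a *tight frame* if $BB^\top=\rho I$, and then $\rho=M/N$.
- The number $\mu\in(0,1]$ is an upper bound for the coherence $\max_{i\ne j}|G_{ij}|$.
- The number $\gamma\in(0,1]$ is a lower bound for the nonzero eigenvalues of $H$.

The definitions give

$$\sum_jE_{ij}^2=\sum_{j\ne i}G_{ij}^4\le\mu^2\rho\quad\text{for all }i, \tag{1}$$

$$|\mathcal A^*\Omega|^2\ge\gamma\|\Omega\|^2\quad\text{for all }\Omega\in\mathcal V. \tag{2}$$

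The rank of $\Phi$ is largest for *generic* $Y$, meaning outside the zero set of some nonzero polynomial. Any signal with independent additive Gaussian noise, as in the simulations of [Ota17], is generic with probability one.

For a linear space $\mathcal W$ of $N$ by $N$ matrices, let $\mathcal W(Y)=\{\Omega\in\mathcal W:\Omega Y=0\}$. Then

$$\operatorname{rank}\Phi=\operatorname{rank}H-\dim\mathcal V(Y). \tag{3}$$

We define $T^*$ as the smallest $T$ for which $\operatorname{rank}\Phi=\operatorname{rank}H$ for generic $Y$. Clearly $T^*\le N$. If $H$ is invertible, $T^*$ is the number of observations at which the normal matrix becomes invertible. If $H$ is singular, the normal matrix is never invertible, and $T^*$ is the time at which its rank reaches its final value.

### 2.2 Counting the equations

The matrix $Y^\top(\mathcal A\theta)Y$ is symmetric. When $Y$ has independent columns, this imposes $\binom T2$ independent linear conditions on $(\mathcal A\theta)Y$. Hence $\operatorname{rank}\Phi\le NT-\binom T2$ for $T\le N$. If $H$ is invertible and $M>N$, it follows that

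$$T^*\ge\lfloor M/N\rfloor+1. \tag{4}$$

This is Maxwell's count from the theory of bar frameworks. Indeed, if the atoms are the vectors $(e_i-e_j)/\sqrt2$ for the edges of a graph, then $\Phi^\top$ is proportional to the rigidity matrix of that graph in $\mathbb R^T$.

The case $\rho<2$ is covered by earlier work. Bernstein's theorem [Ber22, Theorem 3.1], applied to two copies of the row space of $B$, says that two generic observations make $\Phi$ injective if and only if every nonempty set of atoms that spans $r$ dimensions has at most $2r-1$ elements. Such a set has at most $\rho r$ elements, so $\rho<2$ implies $T^*\le2$.

### 2.3 A consequence of rank deficiency

If the parameters are undetermined for every $Y$, we can differentiate the relation $\Omega Y=0$ with respect to the data. This device is familiar from generic rigidity [Con05, GHT10] and from the study of locally linearly dependent operators [BŠ99]. We need it in the following form.

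**Lemma 1.** *Let $\mathcal W$ be a linear space of $N$ by $N$ matrices, and suppose that $m=\min_Y\dim\mathcal W(Y)>0$, where $Y$ ranges over $N$ by $T$ matrices. Then there are projections $P,P'$ of the same rank $s\ge1$ such that*

$$\mathcal T=\{\Xi\in\mathcal W:(I-P)\,\Xi\,(I-P')=0\}$$

*has dimension at least $m+Ts$. If the matrices in $\mathcal W$ are symmetric, then $P=P'$.*

*Proof.* The minimum $m$ is attained on an open set $\mathcal O$. On this set the map $\Omega\mapsto\Omega Y$ has constant rank, so the projection $\Pi_Y$ of $\mathcal W$ onto $\mathcal W(Y)$ depends smoothly on $Y$. Among all $Y\in\mathcal O$ and $\Omega\in\mathcal W(Y)$, choose a pair for which $s=\operatorname{rank}\Omega$ is largest. Let $P$ and $P'$ project onto the column space and the row space of $\Omega$.

For any $N$ by $T$ matrix $Z$ and any $\Omega_1\in\mathcal W(Y)$, the curve

$$\Omega(\tau)=\Pi_{Y+\tau Z}(\Omega+\tau\Omega_1)$$

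has rank at most $s$ for small $\tau$. In bases adapted to $P$ and $P'$ its leading $s$ by $s$ block is invertible, so the Schur complement of that block vanishes. This complement is $\tau(I-P)\dot\Omega(I-P')+O(\tau^2)$, where $\dot\Omega$ is the derivative at zero. Hence $\dot\Omega\in\mathcal T$.

Taking $Z=0$ shows that $\mathcal W(Y)\subset\mathcal T$. Differentiating $\Omega(\tau)(Y+\tau Z)=0$ gives $\dot\Omega Y=-\Omega Z$. The map $\Xi\mapsto\Xi Y$ on $\mathcal T$ therefore has a kernel of dimension $m$, and its image contains the $Ts$-dimensional space of all matrices $\Omega Z$. ∎

## 3 CPA needs a number of observations that does not grow with the dimension

We first allow the observations to lie in a subspace $U$, such as the span of the active atoms. Let $P_U$ be the projection onto $U$, and put

$$u_i=P_Ub_i,\qquad H_U=G\circ(B^\top P_UB).$$

The matrix $H_U$ is the Gram matrix of the matrices $b_iu_i^\top$. It is also the expected normal matrix for one standard Gaussian observation in $U$. For any observations in $U$ we have $\ker H_U\subset\ker\Phi$.

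**Lemma 2.** *Suppose that $\sum_i(b_i^\top\Xi u_i)^2\ge c\|\Xi\|^2$ for all $\Xi$ in a linear space $\mathcal W$, where $c>0$. If $T\ge2\rho/c$, then $\mathcal W(Y)=0$ for generic $Y$.*

*Proof.* Otherwise, take $P,P',s$ and $\mathcal T$ from Lemma 1, and put $Q=I-P$ and $Q'=I-P'$. The map $X\mapsto X-QXQ'$ is a projection whose range contains $\mathcal T$. Summing the hypothesis over an orthonormal basis of $\mathcal T$ gives

$$c\dim\mathcal T\le\sum_i\|b_iu_i^\top-Qb_iu_i^\top Q'\|^2\le\sum_i\left(|Pb_i|^2+|P'u_i|^2\right)\le2\rho s.$$

This contradicts $\dim\mathcal T>Ts$. ∎

**Theorem 1.** *Suppose that:*

1. *the nonzero eigenvalues of $H_U$ are at least $\gamma_U>0$, and*
2. *there are $T\ge2\rho/\gamma_U$ observations, generic in $U$.*

*Then $\ker\Phi=\ker H_U$. In particular, every dictionary satisfies $T^*\le\lceil2\rho/\gamma\rceil$.*

*Proof.* The space $\mathcal W=\operatorname{span}\{b_iu_i^\top\}$ satisfies the hypothesis of Lemma 2 with $c=\gamma_U$. Choose $Y$ with $\mathcal W(Y)=0$. For the observations $P_UY$, the equation $\Phi\theta=0$ implies $\sum_i\theta_ib_iu_i^\top=0$, that is, $H_U\theta=0$. The rank of $H_U$ is thus attained for one choice of observations in $U$, and hence for generic ones. The last claim is the case $U=\mathbb R^N$. ∎

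This supplies a sample size for Otazu's identification theorem. Suppose that $U$ is spanned by mutually orthogonal active atoms whose amplitudes have a joint density. Suppose also that $H_U$ is invertible, which is necessary for a unique solution. The indicator of the active set has zero residual, so CPA returns it with probability one after $\lceil2\rho/\gamma_U\rceil$ observations.

The constant 2 cannot be reduced. When $N$ is a power of four, $\mathbb R^N$ contains $\rho=N/2+1$ orthonormal bases such that vectors from different bases have inner product $\pm N^{-1/2}$ [CCKS97]. For their union, the nonzero eigenvalues of $H$ are $1$, with multiplicity $\rho(N-1)$, and $\rho$, with multiplicity one. Thus $\mathcal V$ has dimension $N(N+1)/2$ and contains every symmetric matrix. This forces $T^*=N$, while Theorem 1 gives $N+2$.

## 4 Counting equations gives the right answer for well-conditioned incoherent dictionaries

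The factor 2 has a simple source. If an atom has a fraction $p_i$ of its energy in the range of $P$, then $b_ib_i^\top$ loses a fraction $2p_i-p_i^2$ of its energy when that range is projected out. The proof of Lemma 2 treats all the lost energy as lost dimension.

For orthogonal atoms this is wasteful. Project two orthonormal atoms in the plane onto a line. Their squares become proportional, so exactly one dimension is lost, and $p_1+p_2=1$. We will show that charging each atom only $p_i$ remains nearly correct for overcomplete dictionaries.

**Theorem 2.** *For any dictionary, put*

$$\varepsilon=\left(\frac{\mu^2\rho^2}{\gamma}\right)^{1/3},\qquad\bar\rho=(1+4\varepsilon)^3\rho.$$

*Then:*

1. *for every $T$ and generic observations, $\operatorname{rank}\Phi\ge\operatorname{rank}H-N\max(\bar\rho-T,0)$, so that $T^*\le\lceil\bar\rho\rceil$;*
2. *if the dictionary is a tight frame with $M>N$ and $H$ invertible, then*

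$$\left\lfloor\frac MN\right\rfloor+1\le T^*\le\left\lceil(1+4\varepsilon)^3\frac MN\right\rceil. \tag{5}$$

*For fixed $M/N$, the two sides of (5) agree once $\mu^2/\gamma$ is small enough.*

*Proof.* Let $P$ be any projection, and define

$$Q=I-P,\qquad p_i=|Pb_i|^2,\qquad q_i=1-p_i,\qquad w=\sum_ip_i.$$

Let $\nu$ be the dimension of $\mathcal T=\{\Omega\in\mathcal V:Q\Omega Q=0\}$. We will prove that

$$\nu\le(1+4\varepsilon)^3w. \tag{6}$$

This implies the theorem. If the generic dimension $m$ of $\mathcal V(Y)$ is positive, take $P$ from Lemma 1. Since $w\le\rho s$, we obtain $m+Ts\le\bar\rho s$ with $1\le s\le N$. Part 1 now follows from (3), and part 2 from part 1 and (4).

Throughout the proof of (6) we use $\mu\le\mu\sqrt\rho\le\mu\rho\le\varepsilon^{3/2}$.

**Step 1: replacing the lost dimensions by an approximate kernel.** Let $H'_{ij}=(b_i^\top Qb_j)^2$, so that $v^\top H'v=\|Q(\mathcal Av)Q\|^2$. Let $\Delta=H-H'$ and $C=B^\top PB$. By the Schur product theorem, $C\circ C$ and $(\rho I-G)\circ C$ are positive semidefinite. Therefore

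$$\Delta=2G\circ C-C\circ C\preceq2\rho\operatorname{diag}(p),\qquad\operatorname{tr}\Delta\le2w. \tag{7}$$

Choose an orthonormal basis $\Omega_1,\dots,\Omega_\nu$ of $\mathcal T$ that diagonalizes the quadratic form $|\mathcal A^*\Omega|^2$. The vectors $v_a=\mathcal A^*\Omega_a$ are then mutually orthogonal. Since $\mathcal T$ lies in the range of the projection $X\mapsto X-QXQ$,

$$\sum_av_av_a^\top\preceq\Delta. \tag{8}$$

Put $\Lambda_a=\mathcal Av_a-\Omega_a\in\mathcal V$. Then $\mathcal A^*\Lambda_a=Ev_a$, and (2), (8), (7) and (1) give

$$\sum_a\|\Lambda_a\|^2\le\frac{\operatorname{tr}(E^2\Delta)}{\gamma}\le\frac{2\mu^2\rho^2w}{\gamma}=2\varepsilon^3w. \tag{9}$$

We have $|v_a|^2-1=\langle\Omega_a,\Lambda_a\rangle$, so at most $8\varepsilon^3w$ indices satisfy $|v_a|^2<1/2$. Let $K_0$ be the span of the other $v_a$, and let $\Pi_0$ be the projection onto $K_0$. Then $\Pi_0\preceq2\sum_av_av_a^\top$. Also $v_a^\top H'v_a=\|Q\Lambda_aQ\|^2\le\|\Lambda_a\|^2$. From (7)–(9) we obtain

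$$\nu-8\varepsilon^3w\le\dim K_0\le4w,\qquad\Pi_0\preceq4\rho\operatorname{diag}(p),\qquad\operatorname{tr}(\Pi_0H')\le4\varepsilon^3w. \tag{10}$$

In particular $\nu\le(4+8\varepsilon^3)w$, which proves (6) if $\varepsilon>1/2$. From now on $\varepsilon\le1/2$.

**Step 2: rescaling the projected atoms.** Let $J=\{i:q_i\ge\varepsilon\}$ and $w_J=\sum_{i\in J}p_i$. Each index outside $J$ has $p_i>1-\varepsilon$, so there are at most $(1+2\varepsilon)(w-w_J)$ such indices. Let $K_1$ consist of the vectors in $K_0$ that vanish outside $J$, and let $d=\dim K_1$. Then

$$\nu\le8\varepsilon^3w+(1+2\varepsilon)(w-w_J)+d. \tag{11}$$

We may assume $d>0$. We now work in $\mathbb R^J$, and a subscript $J$ denotes a principal submatrix. Define

$$D=\operatorname{diag}(\sqrt{q_i})_{i\in J},\qquad\widetilde H=D^{-1}H'_JD^{-1}\succeq0,\qquad F=H_J-\widetilde H.$$

Let the columns of $V$ be an orthonormal basis of $K_1$. The projection onto $DK_1$ is

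$$\Pi=DV(V^\top D^2V)^{-1}V^\top D\preceq\varepsilon^{-1}DVV^\top D.$$

Because $K_1\subset K_0$, equations (10) and (1) imply

$$\operatorname{tr}(\Pi\widetilde H)\le4\varepsilon^2w,\qquad\|E_J\Pi\|^2\le\frac{4\rho}{\varepsilon}\sum_{i\in J}p_i(E_J^2)_{ii}\le4\varepsilon^2w.$$

Since $d\le4w$, the second estimate gives $|\operatorname{tr}(\Pi E_J)|\le\sqrt d\,\|E_J\Pi\|\le4\varepsilon w$.

Multiply the identity $I=\widetilde H-E_J+F$ by $\Pi$ and take the trace. Using $\operatorname{tr}(\Pi F)\le(d+\|F\|^2)/2$, we find

$$d\le\|F\|^2+8(\varepsilon+\varepsilon^2)w. \tag{12}$$

**Step 3: estimating $F$.** All indices in this step lie in $J$. Put

$$x_j=\frac{Qb_j}{\sqrt{q_j}},\qquad z_j=x_j-\sqrt{q_j}\,b_j,\qquad\beta_{ij}=\langle b_i,z_j\rangle.$$

The vector $x_j$ has unit length and $\langle x_j,b_j\rangle=\sqrt{q_j}$. Hence $|z_j|^2=p_j$ and

$$\sum_{i,j}\beta_{ij}^2\le\rho\,w_J. \tag{13}$$

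The diagonal entries of $F$ are $F_{jj}=p_j$. Off the diagonal,

$$\widetilde H_{ij}=\langle b_i,x_j\rangle\langle b_j,x_i\rangle=(\sqrt{q_j}\,G_{ij}+\beta_{ij})(\sqrt{q_i}\,G_{ij}+\beta_{ji}).$$

Thus $F_{ij}=-\beta_{ij}\beta_{ji}+W_{ij}$ for $i\ne j$, where

$$W_{ij}=(1-\sqrt{q_iq_j})\,G_{ij}^2-G_{ij}\left(\sqrt{q_j}\,\beta_{ji}+\sqrt{q_i}\,\beta_{ij}\right),\qquad W_{jj}=0.$$

We have $(1-\sqrt{q_iq_j})^2\le p_i+p_j$. Together with (1) and (13), this gives

$$\|W\|\le(\sqrt2+2)\,\mu\sqrt{\rho w_J}\le4\varepsilon^{3/2}\sqrt{w_J}. \tag{14}$$

It remains to bound the products $\beta_{ij}\beta_{ji}$. The Gram matrix of any $r$ atoms has largest eigenvalue at most $1+r\mu$. Apply this to the atoms with $\beta_{ij}^2>\mu p_j$, for a fixed $j$. It shows that the numbers $h_{ij}=\max(\beta_{ij}^2-\mu p_j,0)$ satisfy

$$\beta_{ij}^2\le\mu+h_{ij},\qquad\sum_ih_{ij}\le p_j.$$

For $i\ne j$ we also have $|\beta_{ji}|\le|\langle Qb_j,x_i\rangle|+\mu\le\sqrt{q_j}+\mu$, so that $\beta_{ji}^2\le q_j+3\mu$. Therefore

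$$\sum_{i\ne j}\beta_{ij}^2\beta_{ji}^2\le\mu\sum_{i,j}\beta_{ji}^2+\sum_j(q_j+3\mu)\,p_j\le\sum_jp_jq_j+4\mu\rho\,w_J.$$

The diagonal of $F$ contributes $\sum_jp_j^2$, and $p_j^2+p_jq_j=p_j$. It follows that $\|F-W\|^2\le(1+4\mu\rho)w_J$. With (14),

$$\|F\|^2\le(1+6\varepsilon^{3/2})^2\,w_J. \tag{15}$$

**Step 4: adding the estimates.** Equations (11), (12) and (15) give

$$\nu\le\left(1+10\varepsilon+12\varepsilon^{3/2}+8\varepsilon^2+44\varepsilon^3\right)w.$$

Since $12\varepsilon^{3/2}\le2\varepsilon+18\varepsilon^2$, the factor in parentheses is at most $(1+4\varepsilon)^3$. This proves (6). ∎

As an example, consider an equiangular tight frame with $M>N\ge2$. All its off-diagonal inner products have the same modulus $\mu$, with $\mu^2=(M-N)/(N(M-1))$. The matrix $H$ has smallest eigenvalue $1-\mu^2$, so $\varepsilon^3\le(M/N)^2/(N-1)$. Theorems 1 and 2 give the following values.

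| Size of the equiangular tight frame | Number of observations $T^*$ |
|---|---|
| $M=2N$, with $N$ large | exactly $3$ |
| $M=o(N^{6/5})$, with $N$ large | $\lfloor M/N\rfloor+1$ or $\lfloor M/N\rfloor+2$ |
| $M/N\to\infty$ and $M=o(N^{3/2})$ | $(1+o(1))\,M/N$ |
| any size | at most $\lceil2(M-1)/(N-1)\rceil$ |

## 5 Incoherent tight frames can require on the order of $\mu M/\sqrt N$ observations

Theorem 2 involves $\gamma$, although the question concerns only a rank. One might expect that it is enough for $H$ to be invertible and for the coherence to be small. We first give the bound that coherence alone provides.

**Theorem 3.** *Every dictionary satisfies*

$$T^*\le\lceil4\rho\rceil+\mu\sqrt{8\rho M}.$$

*In particular, every tight frame with $M\ge2N$ satisfies $T^*\le10\,\mu M/\sqrt N$.*

*Proof.* By (1), at most $4\|E\|^2\le4\mu^2\rho M$ eigenvalues of $H$ are smaller than $1/2$. Let $\mathcal W\subset\mathcal V$ be spanned by the eigenvectors of $\mathcal A\mathcal A^*$ with eigenvalue at least $1/2$. Its codimension in $\mathcal V$ is at most $4\mu^2\rho M$. Lemma 2, with $U=\mathbb R^N$, provides a matrix $Y$ with $\lceil4\rho\rceil$ columns such that $\mathcal W(Y)=0$. Hence

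$$m=\dim\mathcal V(Y)\le4\mu^2\rho M.$$

If $m>0$, let $\Omega_1,\dots,\Omega_m$ be a basis of $\mathcal V(Y)$. The Barvinok–Pataki theorem [Bar95, Pat98] states that if $m$ linear equations have a positive semidefinite solution, then they have one of rank $r$ with $r(r+1)/2\le m$. Consider the map

$$Z\longmapsto\left(\operatorname{tr}(\Omega_aZZ^\top)\right)_{a=1}^m$$

on matrices with $\lfloor\sqrt{2m}\rfloor$ columns. By that theorem, its image is the image of the whole semidefinite cone under a surjective linear map, so it has nonempty interior. By Sard's theorem, the gradients $2\Omega_aZ$ are linearly independent for some $Z$. Appending the columns of $Z$ to $Y$ gives $\mathcal V([Y\ Z])=0$, which proves the first bound.

For a tight frame, $\sum_{j\ne i}G_{ij}^2=\rho-1$. If $M\ge2N$, this gives $\mu^2\ge1/(2N)$, and so $\rho\le\sqrt2\,\mu M/\sqrt N$. Also $\lceil4\rho\rceil\le4.5\rho$. The second bound follows from $4.5\sqrt2+\sqrt8<10$. ∎

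The next theorem shows that this order is attained. Its proof is in the appendix.

**Theorem 4.** *Let $R\ge2$, $L\ge2$ and $n\ge\max(R,4)$ be powers of two. There is a tight frame with*

$$M=n^2R^2L^2,\qquad N=(n^2-1)RL^2+2RL-1,$$

*such that:*

1. *its redundancy satisfies $R\le M/N\le R/(1-n^{-2})$;*
2. *its coherence is at most $\mu=4/(n\sqrt R)$;*
3. *$H$ is invertible, with all eigenvalues at least $\gamma=M/N^2$; and*
4. *$T^*>RL/4\ge\mu M/(17\sqrt N)$.*

We can choose $R$ of order $M/N$, $L$ of order $\mu\sqrt N$, and $n$ of order $1/(\mu\sqrt R)$. Up to constant factors, the construction therefore realizes all parameters with $M\ge2N$ and

$$N^{-1/2}\lesssim\mu\lesssim(N/M)^{3/2}.$$

In this range the worst case exceeds the count $M/N$ by a factor of order $\mu\sqrt N$.

The case $R=2$ shows an abrupt change at redundancy two. Below two, every tight frame needs at most two observations (section 2.2). For a large fixed $n$, Theorem 4 gives tight frames with redundancy as close to two as we wish, coherence less than $3/n$, and $T^*>\sqrt N/(3n)$ for arbitrarily large $N$.

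The same case shows that $\gamma$ is compared with the right power of $\mu$ in Theorem 2. Here $\varepsilon^3=32L^2$ and $T^*>L/2$. If $L=8$ and $n\to\infty$, the coherence tends to zero and $\varepsilon$ stays constant, but $T^*\ge5$ while the count (4) is 3. If $L$ also grows, however slowly, then $T^*$ is unbounded.

## 6 Discussion

For tight frames of fixed redundancy with $H$ invertible, the number of observations is governed by $\mu^2/\gamma$. When this ratio is small, counting equations gives the exact answer. When it is bounded, a bounded number of observations suffices. When it is unrestricted, the worst case at bounded redundancy is of order $\mu\sqrt N$.

A unique solution need not be an informative one. On a tight frame, the constant vector $\theta_i=N/M$ reconstructs every signal exactly. If $H$ is invertible and there is any Gaussian noise, unregularized CPA returns this constant from observation $T^*$ onward, whichever atoms are present. Theorem 2 shows that this can happen after only three observations. On such dictionaries the L2 penalty of [Ota17] is still needed after the normal matrix has become invertible.

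Our results concern the rank of the normal matrix and do not bound its condition number. No bound independent of the dimension is possible there. Even for an orthonormal basis with Gaussian observations, the normal matrix is diagonal with $N$ independent $\chi^2_T$ entries, so its condition number diverges as $N$ grows with $T$ fixed. This is why we differentiate the kernel instead of using matrix concentration.

Two cases remain open. The sharp constant is proved for observations that are generic in $\mathbb R^N$, and for noiseless signals in a proper subspace we have only Theorem 1. For equiangular tight frames with $M$ of order $N^{3/2}$ or larger, our bounds leave a factor of about two.

## 7 Appendix: proof of Theorem 4

### 7.1 Construction of the atoms

The atoms will be characters of a binary vector space, restricted to a subset $S$. We choose $S$ so that its character sums are small, while many elements of $S+S$ can be written as a sum only by using one small part of $S$.

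Let $\mathbb F_q$ be the field with $q$ elements, and define the additive groups

$$X=\mathbb F_n^2,\qquad\Gamma=\mathbb F_R\times\mathbb F_R\times\mathbb F_L^2,\qquad\mathcal G=X\times\Gamma.$$

Thus $|\mathcal G|=M$. Choose a surjective $\mathbb F_2$-linear map $\ell:\mathbb F_n\to\mathbb F_R$, and put $g(x)=\ell(x_1x_2)$ for $x\in X$. Write $\Gamma=\Gamma_1\oplus\Gamma_2$, where both subgroups have $RL$ elements. Define

$$S_0=\{(x,\,u,\,g(x)+u^3,\,z):x\in X\setminus\{0\},\ u\in\mathbb F_R,\ z\in\mathbb F_L^2\},$$

$$S_1=\{0\}\times(\Gamma_1\cup\Gamma_2),\qquad S=S_0\cup S_1.$$

Then $|S|=N$. Since $|S_1|=2RL-1\le RL^2$,

$$(1-n^{-2})\,n^2RL^2\le N\le n^2RL^2. \tag{16}$$

This proves part 1.

For each character $\chi:\mathcal G\to\{\pm1\}$, let $b_\chi=N^{-1/2}(\chi(s))_{s\in S}$. By orthogonality of characters, these $M$ unit vectors form a tight frame. With $\widehat\theta(c)=\sum_\chi\theta_\chi\chi(c)$, we have

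$$(\mathcal A\theta)_{s,s'}=\widehat\theta(s+s')/N. \tag{17}$$

### 7.2 Coherence

We must bound $\sum_{s\in S}\chi(s)$ for a nontrivial character $\chi(x,u,v,z)=\chi_1(x)\chi_2(u)\psi(v)\chi_3(z)$. First consider the sum over all points $(x,u,g(x)+u^3,z)$, including those with $x=0$. It equals

$$\Big(\sum_x\chi_1(x)\psi(g(x))\Big)\Big(\sum_u\chi_2(u)\psi(u^3)\Big)\Big(\sum_z\chi_3(z)\Big).$$

If $\psi$ is trivial, one of the factors is zero. Otherwise the first two factors are the classical sums for a bent function and a Gold function, which we recall.

In the first factor, summing over $x_2$ leaves exactly one value of $x_1$, so the modulus is $n$. For the second, write $\psi(v)=(-1)^{\operatorname{Tr}(\lambda v)}$ with $\lambda\ne0$. The square of this factor is

$$\sum_a\chi_2(a)\psi(a^3)\sum_u(-1)^{\operatorname{Tr}((\lambda a+\lambda^2a^4)u^2)}.$$

The inner sum vanishes except at the at most four roots of $\lambda a+\lambda^2a^4$. The second factor therefore has modulus at most $2\sqrt R$, and the whole product has modulus at most $2n\sqrt R\,L^2$.

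Replacing the $RL^2$ points with $x=0$ by $S_1$ changes the sum by at most $2RL^2\le n\sqrt R\,L^2$. By (16) and $n\ge4$, the coherence is at most

$$\frac{3n\sqrt R\,L^2}{\frac{15}{16}n^2RL^2}<\frac4{n\sqrt R}.$$

This proves part 2.

### 7.3 Invertibility of $H$

We claim that $S+S=\mathcal G$. The set $S_1+S_1$ is all of $\{0\}\times\Gamma$. Now take $(a,u,v,z)$ with $a\ne0$. The function

$$x\longmapsto g(x)+g(x+a)=\ell(a_1x_2+a_2x_1+a_1a_2)$$

takes each value in $\mathbb F_R$ at $n^2/R\ge4$ points. We can therefore choose $x\notin\{0,a\}$ at which it equals $v+u^3$. Then

$$(a,u,v,z)=(x,\,0,\,g(x),\,0)+(x+a,\,u,\,g(x+a)+u^3,\,z)\in S_0+S_0,$$

which proves the claim. By (17) and Parseval's identity,

$$\theta^\top H\theta=\|\mathcal A\theta\|^2\ge N^{-2}\sum_{c\in\mathcal G}\widehat\theta(c)^2=\frac M{N^2}|\theta|^2.$$

This proves part 3.

### 7.4 Lower bound on the number of observations

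A sum of two elements of $S_0$ that lies in $\{0\}\times\Gamma$ has the form $(0,\,u+u',\,u^3+u'^3,\,z)$. There are at most $\big(\binom R2+1\big)L^2\le R^2L^2/2$ such sums. No element of $S_0+S_1$ lies in $\{0\}\times\Gamma$. Hence at least $R^2L^2/2$ elements of $\{0\}\times\Gamma$ lie outside $S_0+S$.

The vectors $\theta$ for which $\widehat\theta$ is supported on these elements form a space of dimension at least $R^2L^2/2$. For each of them, (17) shows that $\mathcal A\theta$ vanishes outside the block $S_1\times S_1$. Each observation therefore imposes at most $|S_1|<2RL$ linear conditions on this space. Since $H$ is invertible, $\Phi$ must be injective after $T^*$ generic observations, and so $T^*>RL/4$.

Finally, (16) gives

$$\frac{\mu M}{\sqrt N}\le4\sqrt{\frac{16}{15}}\,RL\le\frac{17}{4}RL.$$

This proves part 4. ∎
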